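# Convex Recovery on Algebraic Varieties via Tangent Cones

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a signal lying on a low-dimensional model, *convex recovery* is the task of reconstructing it from a few linear measurements by minimizing a convex function. The number of Gaussian measurements required is the statistical dimension of a tangent cone. This paper shows that every real algebraic set of dimension $d$ and degree $D$ admits one convex function whose tangent cones, at all points of the set, have statistical dimension $O(d^3(d+\log D))$. The function can be taken to be a norm when the set is closed under scaling. The bound holds at singular points, and it does not depend on the ambient dimension, curvature, angles, or any condition number. Its dependence on the degree is optimal for each fixed $d$. The proof rests on a new geometric estimate: the second derivatives of an algebraic function of bounded slope are dominated by those of a convex function whose Lipschitz constant is singly exponential in the dimension. In particular, every Lipschitz semialgebraic function on $\mathbb R^k$ is a difference of convex functions.

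## 1 Introduction

Many low-dimensional models of data are described by polynomial equations. Unions of subspaces, low-rank tensors, sums of a few parametrized atoms, and ranges of polynomial generative maps all lie on *algebraic sets* [13]. Convex geometry is a standard tool for working with these models, and its success is decided by the size of certain cones.

Formally, the *tangent cone* of a convex function $f:\mathbb R^n\to\mathbb R$ at $x$, and the *statistical dimension* of a closed convex cone $T$, are

$$T_f(x):=\operatorname{cl}\operatorname{cone}\{z-x: f(z)\le f(x)\},\qquad \delta(T):=\mathbb E\,|\Pi_T\,g|^2 .$$

Here $g$ is standard Gaussian, $\Pi_T$ is the projection onto $T$, and $|\cdot|$ is the Euclidean norm. Minimizing $f$ recovers $x$ from about $\delta(T_f(x))$ Gaussian measurements [1, 6].

The same quantity appears in the conic subspace clustering of Jalali and Willett [10]. They study tangent cones of the *data hull*, the convex hull of unit-norm samples, and their guarantee against false positives requires these cones to be small. Their general bound is the sum of the dimensions of the subspaces, and they ask how the cones of individual subspaces combine.

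Without convexity, the number of measurements is well understood. For $D$ subspaces of dimension $d$, a number of order $d+\log D$ allows stable recovery [3]. For any variety, a number proportional to its dimension allows identification [4].

Convex guarantees are more specialized. Bounds for atomic norms use the symmetry or conditioning of the model [6, 15], and natural combinations of norms can be far from optimal [12, 14]. Traonmilin, Gribonval and Vaiter [17] ask for the best convex regularizer of a given model, and identify it for sparse vectors and low-rank matrices under criteria based on restricted isometry. To our knowledge, no convex guarantee polynomial in the dimension and the logarithm of the degree was known for general algebraic sets. Such sets can be singular and can bend sharply at many scales. We handle them through the following principle:

> *Convex control: however sharply an algebraic set bends, some convex function of bounded slope bends at least as much, in the same places and directions.*

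The *dimension* of an algebraic set $V\subset\mathbb C^n$ is the largest dimension of an irreducible component. Its *degree* is the sum of the degrees of its components. For a nonempty closed convex set $S$, put

$$\Delta(S):=\mathbb E\operatorname{dist}^2(g,S).$$

The subdifferential $\partial f(x)$ lies in the polar of $T_f(x)$, so $\delta(T_f(x))\le\Delta(\partial f(x))$. The letter $C$ denotes absolute constants.

**Theorem 1** (Small tangent cones on every algebraic set). *Let $V\subset\mathbb C^n$ be an algebraic set of dimension at most $d$ and degree at most $D$, where $d,D\ge1$, and let $\Sigma=V\cap\mathbb R^n$. There is a convex function $f:\mathbb R^n\to\mathbb R$ such that*

$$\delta(T_f(x))\le\Delta(\partial f(x))\le C\,d^3(d+\log D)\qquad\text{for every }x\in\Sigma. \tag{1}$$

*If $\Sigma$ is closed under multiplication by real scalars, $f$ can be chosen to be a norm.*

### 1.1 Our contributions

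Theorem 1 shows that convex recovery needs only polynomially many measurements in $d+\log D$, for every algebraic model. Section 2 reduces it to a statement about convex control. Section 3 gives consequences for recovery and data hulls, together with lower bounds. Section 4 presents the main new ingredient, a bound on the curvature of algebraic functions that is independent of their coefficients.

These are existence results. We do not give an efficient algorithm for evaluating $f$, and we do not know the best power of $d$.

## 2 Convex Control: Intuition and Construction

This section describes how $f$ is built. The proofs are in the Appendix.

A smooth compact manifold stays within $O(|x'-x|^2)$ of its tangent space at $x$, with a constant given by its reach [7]. An algebraic set can have zero reach. We therefore replace the squared distance by the first-order remainder of a convex function, which can concentrate its curvature where it is needed.

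Call $X\subset\mathbb R^n$ *$(k,L)$-controlled* if the following holds in some orthonormal coordinates, with $\pi$ denoting the projection onto the first $k$ of them. There are a convex function $c$ on $\mathbb R^k$ and, for each $x\in X$, a vector $p_x\in\mathbb R^k$ and a linear map $G_x:\mathbb R^k\to\mathbb R^n$, such that $\pi G_x=I$, $|p_x|\le L$, $\|G_x\|\le L$, and

$$|x'-x-G_x\pi(x'-x)|\le c(\pi x')-c(\pi x)-\langle p_x,\pi(x'-x)\rangle\qquad\text{for all }x,x'\in X. \tag{2}$$

**Theorem 2** (Algebraic sets are controlled). *In the setting of Theorem 1, let $k=4d+3$ and suppose $n>k$. Every finite subset of $\Sigma$ is $(k,L)$-controlled, where*

$$\log L\le C\big(d^2(d+\log D)+d\log n\big).$$

To turn (2) into small cones, assign a height $h_x$ to each point of a finite set $X$ and consider the cells

$$K_x(h):=\{y:\ \langle y,x'-x\rangle\le h_{x'}-h_x\ \text{ for all }x'\in X\}. \tag{3}$$

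With zero heights, these are the polars of the tangent cones in [10]. We instead choose heights that give the cells prescribed Gaussian masses. Inequality (2) bounds the total volume of their $k$-dimensional projections, so a typical cell has a large slice of codimension $k$. A minimax argument then passes from typical points to all points.

**Proposition 3.** *Suppose every finite subset of $\Sigma\subset\mathbb R^n$ is $(k,L)$-controlled, with $k<n$. There is a convex function $f$ such that*

$$\Delta(\partial f(x))\le k+2+2k\log\big(4L\sqrt{2n}\big)\qquad\text{for every }x\in\Sigma .$$

*If $\Sigma$ is closed under multiplication by real scalars, $f$ can be chosen to be a seminorm.*

This step uses standard tools: semidiscrete optimal transport [2] and Talagrand's inequality [16]. The observation that a large normal cone gives a small tangent cone is due to [6].

## 3 Theoretical Guarantees

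Write $r^2$ for the right side of (1). Gordon's theorem, in the form of [18], concerns an $M\times n$ standard Gaussian matrix $A$ and a closed convex cone $T$. With probability at least $1-e^{-t^2/2}$, it gives $|Av|\ge(\sqrt{M-1}-\sqrt{\delta(T)}-t)|v|$ for all $v\in T$. Taking $T=T_f(x)$ yields the following.

**Corollary 4** (Exact and stable recovery). *Fix $x\in\Sigma$ and $t\ge0$, and suppose $\sqrt{M-1}>r+t$. With probability at least $1-e^{-t^2/2}$, whenever $|b-Ax|\le\eta$, every minimizer $\hat x$ of $f$ over $\{z:|Az-b|\le\eta\}$ satisfies*

$$|\hat x-x|\le\frac{2\eta}{\sqrt{M-1}-r-t}.$$

The function $f$ is chosen before both the signal and the matrix.

Theorem 1 also applies to data hulls. Suppose $\Sigma$ is closed under scaling, and normalize the samples to satisfy $f(x)=1$. The tangent cone of their convex hull at a sample $x$ lies in $T_f(x)$. Its statistical dimension is therefore at most $r^2$, however many samples there are.

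Euclidean normalization has no such guarantee. For the $2n-1$ lines spanned by $e_1$ and $e_1\pm\epsilon e_i$, $i\ge2$, the tangent cone at $e_1$ approaches a half-space as $\epsilon\to0$. Its statistical dimension approaches $n-\frac12$, whereas (1) gives $O(\log n)$.

### 3.1 Examples

Theorem 1 covers every subset of $\Sigma$, so it suffices to bound the dimension and degree of the Zariski closure of a model.

- **Generative maps.** The range of a polynomial map $\mathbb R^d\to\mathbb R^n$ of degree $q$ has $D\le q^d$. Each of its points is recovered exactly from $O(d^4\log 2q)$ measurements. A piecewise polynomial map with $P$ pieces needs $O(d^4\log 2q+d^3\log P)$.
- **Continuous dictionaries.** Linear combinations of $s$ points of an algebraic curve of degree $q$ have $d\le2s$ and $D\le q^s$. One norm recovers each of them from $O(s^4\log 2q)$ measurements, with no separation between the atoms. For complex exponentials, a sharper separation-free bound follows from their Hankel structure [5].

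The next result shows that the dependence on $D$ is necessary, and that metric entropy alone cannot give Theorem 1.

**Proposition 5.** *Let $f:\mathbb R^n\to\mathbb R$ be convex.*

*(a) If $\Sigma$ is a union of $D\ge2$ mutually orthogonal subspaces of dimension $d$, then $\delta(T_f(x))\ge(d+\log D)/C$ for some nonzero $x\in\Sigma$.*

*(b) The unit secants of $\Sigma=\{\sum_{j\le n}\pm4^{-j}e_j\}$ have Gaussian width $O(\sqrt{\log 2n})$, yet $\delta(T_f(x))\ge n/2$ for some $x\in\Sigma$.*

In (b), $O(\log n)$ measurements allow stable nonconvex recovery, while every convex regularizer needs order $n$.

## 4 Guarantees on Curvature and Creases

Theorem 2 is proved by an induction on dimension. Eliminating a variable at every step would make the degrees doubly exponential. We avoid this by keeping the equations and adding new ones.

A *system of type $(k,m,q)$* consists of $m'-k\ge1$ real polynomials $F_i$ on $\mathbb R^{m'}$, where $m'\le m$ and $\sum_i\deg F_i\le q$, together with linear maps $\pi:\mathbb R^{m'}\to\mathbb R^k$ and $\ell:\mathbb R^{m'}\to\mathbb R$. Let $J$ be the Jacobian determinant of $(F,\pi)$, and put

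$$Z:=\{F=0,\ J\ne0\}.$$

Near each point of $Z$, $u=\pi z$ is a coordinate, and $\ell z=w(u)$ defines a smooth *branch* $w$.

For a nonnegative measure $\nu$ in the variables $(u,\tau)\in\mathbb R^k\times\mathbb R^k$, define

$$\operatorname{cost}(\nu):=\inf\{\operatorname{Lip}(c):\ c\text{ convex on }\mathbb R^k,\ \ \partial_\tau^2c(u)\,du\,d\tau\ge\nu\text{ as distributions}\}.$$

Functions are identified with densities. We associate two objects with a system.

- Its *curvature* $\kappa(u,\tau)$ is the maximum of $|\nabla^2w(u)(\tau,\tau)|$ over the branches above $u$ with $|\nabla w(u)|\le1$. An empty maximum is zero.
- Its *crease* is the measure $\langle\mathbf n,\tau\rangle^2\,d\mathcal H^k\,d\tau$ on $\mathbb R^{k+1}\times\mathbb R^{k+1}$. Here $\mathcal H^k$ is surface measure on $\{(\pi z,\ell z):z\in Z\}$, and $\mathbf n$ is the unit normal.

Thus a convex function dominates the crease when its gradient jumps by at least one across the graph. Let $\mathsf A(k,m,q)$ and $\mathsf B(k,m,q)$ be the suprema of the costs of the curvature and of the crease. We set $\mathsf A(0,\cdot,\cdot)=\mathsf B(-1,\cdot,\cdot)=0$.

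**Theorem 6** (Convex domination of algebraic curvature). *For $k\ge1$,*

$$\mathsf A(k,m,q)+\mathsf B(k,m,q)\le\exp\big(Cmk(k+\log q)\big).$$

The theorem follows from two inequalities. Both are linear in the unknown costs, which keeps the final bound singly exponential.

**Lemma 7** (Curvature from lower dimensions). *For $k\ge1$,*

$$\mathsf A(k,m,q)\le(2q)^{Cm}\big[\mathsf A(k-1,m,4q)+\mathsf B(k-1,m,4q)+\mathsf B(k-2,m,5q)\big].$$

**Lemma 8** (Creases from curvature). *For $k\ge0$,*

$$\mathsf B(k,m,q)\le(2q)^{Cm}\Big[1+\max_{j\le k}\mathsf A\big(j,m+1,3\cdot2^{k-j}q\big)\Big].$$

For Lemma 7, we split the Hessian into a rank-one term and a Schur complement, and follow the latter along a ray. The ray is chosen by a quantitative form of Mostowski's regular projections [11]. For Lemma 8, we use a signed sum of the critical values of the $\ell_1$ distance to the hypersurface. This function has a crease on the hypersurface, and its remaining curvature involves fewer variables. We treat its gradient as a Lagrangian cycle, as in Fu's theory [8].

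**Corollary 9.** *Let $w:\mathbb R^k\to\mathbb R$ be $1$-Lipschitz, with graph contained in the zero set of a nonzero polynomial of degree $D$. Then $w$ is a difference of two convex functions with Lipschitz constants at most $\exp(Ck^2(k+\log D))$.*

## 5 Discussions and Future Directions

Every algebraic model has a convex regularizer whose tangent cones are bounded in terms of dimension and degree alone. Singularities and poor conditioning can defeat a particular regularizer, but they cannot defeat all of them.

**Remaining Questions.** The worst-case statistical dimension lies between a multiple of $d+\log D$ and a multiple of $d^3(d+\log D)$. We leave this gap open. Our guarantee holds for each fixed signal with high probability, and we do not prove that one matrix recovers all of $\Sigma$.

**Extensions.** For a finite sample from $\Sigma$, the function $h\mapsto\max_x\Delta(K_x(h))$ is convex and depends only on the sample. Taking $h_x=f(x)$ shows that its infimum obeys (1). Good heights are therefore determined by a convex problem that requires no knowledge of the variety. It remains to see whether they can be computed efficiently and used for clustering.

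## References

[1] D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 2014.

[2] F. Aurenhammer, F. Hoffmann, B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 1998.

[3] T. Blumensath, M. Davies. Sampling theorems for signals from the union of finite-dimensional linear subspaces. *IEEE Trans. Inf. Theory*, 2009.

[4] P. Breiding, F. Gesmundo, M. Michałek, N. Vannieuwenhoven. Algebraic compressed sensing. *Appl. Comput. Harmon. Anal.*, 2023.

[5] J.-F. Cai, X. Qu, W. Xu, G.-B. Ye. Robust recovery of complex exponential signals from random Gaussian projections via low rank Hankel matrix reconstruction. *Appl. Comput. Harmon. Anal.*, 2016.

[6] V. Chandrasekaran, B. Recht, P. Parrilo, A. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 2012.

[7] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 1959.

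[8] J. H. G. Fu. Monge–Ampère functions I. *Indiana Univ. Math. J.*, 1989.

[9] J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.*, 1983.

[10] A. Jalali, R. Willett. Subspace clustering via tangent cones. *NIPS*, 2017.

[11] T. Mostowski. Lipschitz equisingularity. *Dissertationes Math.*, 1985.

[12] C. Mu, B. Huang, J. Wright, D. Goldfarb. Square deal: lower bounds and improved relaxations for tensor recovery. arXiv:1307.5870.

[13] G. Ongie, R. Willett, R. Nowak, L. Balzano. Algebraic variety models for high-rank matrix completion. *ICML*, 2017.

[14] S. Oymak, A. Jalali, M. Fazel, Y. Eldar, B. Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. arXiv:1212.3753.

[15] N. Rao, B. Recht, R. Nowak. Signal recovery in unions of subspaces with applications to compressive imaging. arXiv:1209.3079.

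[16] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

[17] Y. Traonmilin, R. Gribonval, S. Vaiter. A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540.

[18] J. Tropp. Convex recovery of a structured signal from independent random linear measurements. arXiv:1405.1102.

[19] E. M. Chirka. *Complex Analytic Sets*. Kluwer, 1989.

[20] J. Harris. *Algebraic Geometry: A First Course*. Springer, 1992.

# Appendix

We use the following standard facts about complex algebraic sets [9, 19, 20].

- Degree is submultiplicative under intersections and products. It does not increase on taking the closure of a linear image, or of the cone over a set.
- A square polynomial system has at most the product of its degrees as its number of nonsingular solutions.
- A set of degree $D$ is cut out by polynomials of degree at most $D$. An irreducible set of dimension $j$ and degree $D$ spans a linear space of dimension at most $j+D$.
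- An irreducible set of dimension $j$ and degree $D$ has volume at most $Dv_jt^{2j}$ in any ball of radius $t$, where $v_j$ is the volume of the unit ball of $\mathbb C^j$. The volume is at least $v_jt^{2j}$ if the center lies on the set.

We also record some properties of the cost. It is monotone, positively homogeneous and subadditive. It does not increase when a function is pulled back by an orthogonal projection applied to both $u$ and $\tau$. By Arzelà–Ascoli, a finite cost is attained, and the measures of cost at most $L$ form a closed convex set of distributions. This set therefore contains weak limits and averages of its members. For a density, domination means that $\nabla^2c(u)(\tau,\tau)$ bounds it almost everywhere, where $\nabla^2c$ is the Alexandrov Hessian.

For a system of type $(k,m,q)$ with $Z\ne\emptyset$, put $\varrho(z):=J(z)^2/(1+|z|^2)^q$. Since $\deg J<q$, the sets $Z\cap\{\varrho\ge\epsilon\}$ are compact.

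## A Details on Curvature and Creases

### A.1 Transversal directions

**Lemma 10.** *Let $P$ be a square-free complex polynomial in $k$ variables, of degree $N\ge1$. Let $u\in\mathbb R^k$ satisfy $P(u)\ne0$, and let $e_0$ be a unit vector. Draw $v$ uniformly from $e_0+[-\alpha,\alpha]^k$, where $\alpha=1/(16k^{3/2})$, and put $e=v/|v|$. Then $|e-e_0|\le1/(8k)$. With probability at least $1/2$, every zero of $P$ on $u+\mathbb Re$ satisfies*

$$0<|\nabla P|\le Ck^3N^3|\partial_eP|.$$

*Proof.* The first claim follows from $|e-e_0|\le2|v-e_0|$.

The polynomial $R(r,v)=r^NP(u+v/r)/P(u)$ is homogeneous, square-free and monic in $r$. Hence $H(v)=R(0,v)\operatorname{Disc}_rR(r,v)$ is nonzero and has degree at most $N^2$.

Put $\rho=\alpha/(2kN^2)$. Condition on all coordinates of $v$ except the $i$-th. The probability that $\zeta\mapsto H(v+\zeta e_i)$ vanishes in the complex disc $|\zeta|<\rho$ is at most $N^2\rho/\alpha=1/(2k)$. So with probability at least $1/2$, this happens for no $i$.

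On that event, a zero $u+tv$ of $P$ gives a simple root $r=1/t$, so $\partial_vP\ne0$ there. The root continues to a nonvanishing holomorphic function $r(\zeta)$ on the disc. Implicit differentiation gives

$$r'(0)/r(0)=\partial_iP/\partial_vP.$$

If $r(\zeta)$ is nonconstant, it takes each value at most $N$ times, because the roots are simple and $R$ has degree at most $N$ in $\zeta$. Thus the image of $\log r$ contains no disc of radius greater than $\pi N$. By the Bloch–Landau theorem, it contains a disc of radius $\rho|r'(0)/r(0)|/C$. Therefore $|\partial_iP|\le CN\rho^{-1}|\partial_vP|$ for every $i$. ∎

### A.2 Proof of Lemma 7

All derivatives on $Z$ are taken in the coordinate $u$. Write $W=\nabla^2w$. By Cramer's rule, $J\partial_i$ is a vector field with polynomial coefficients of degree at most $q$. Hence $J\partial_iw$ and $J^3W_{ij}$ are polynomials of degrees at most $q$ and $3q$.

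**Cells.** Let $\mathcal E$ consist of the $k^2$ vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$, $i<j$. For every symmetric $W$, some $e_0\in\mathcal E$ satisfies $|W(e_0,e_0)|\ge\max_{ij}|W_{ij}|$.

By Sard's theorem, choose $a\in(1,2)$ so that $\pm a$ are regular values of all the functions $\partial_iw$ and $W_{ij}/W(e_0,e_0)$ on their domains in $Z$. For $e_0\in\mathcal E$ and a regular value $\epsilon>0$ of $\varrho|_Z$, define

$$\Omega:=\{z\in Z:\ \varrho>\epsilon,\ \ |\partial_iw|<a,\ \ |W_{ij}|<a|W(e_0,e_0)|\ \text{ for all }i,j\}.$$

As $\epsilon\downarrow0$, these $k^2$ sets cover all points with $|\nabla w|\le1$ and $W\ne0$. Let $\kappa_\Omega(u,\tau)$ be the maximum of $|W(\tau,\tau)|$ over the points of $\Omega$ above $u$. It suffices to bound $\operatorname{cost}(\kappa_\Omega)$ independently of $\epsilon$.

The closure of $\Omega$ is a compact subset of $Z$. Every boundary point with $W\ne0$ lies on one of at most $2k^2+2k+1$ regular level sets, which we call *walls*. Each wall is cut out transversally, in an open subset of $Z$, by one polynomial of degree at most $3q$. The projections of all the walls therefore lie in the zero set of a square-free polynomial $P$ of degree at most $(2q)^{Cm}$.

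Draw $e$ as in Lemma 10, and call it *good for $u$* if $P(u)\ne0$ and the conclusion of that lemma holds. In that case, wherever a projected wall meets $u+\mathbb Re$, it is locally a graph over $e^\perp$ of slope at most $\Lambda=(2q)^{Cm}$.

On $\overline\Omega$ we have $\|W\|\le2k|W(e_0,e_0)|$. Since $|e-e_0|\le1/(8k)$, it follows that

$$\|W\|\le4k\,|W(e,e)|\quad\text{on }\overline\Omega. \tag{4}$$

**A bound along a ray.** Fix $z\in\Omega$ above $u$, and a direction $e$ that is good for $u$. Primes denote projections onto $e^\perp$. Put $\sigma=\partial_ew$, so that $|\sigma|\le2\sqrt k$ on $\overline\Omega$. For a smooth function $\phi$, write

$$R_\phi(u,\tau):=\langle\nabla\phi,\tau\rangle^2/|\nabla\phi|,$$

with value zero where $\nabla\phi=0$. Define the Schur complement

$$S:=W(\tau,\tau)-\frac{W(\tau,e)^2}{W(e,e)}.$$

It depends on $\tau$ only through $\tau'$. Since $\nabla\sigma=We$, (4) gives

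$$|W(\tau,\tau)|\le4kR_\sigma(u,\tau)+|S|. \tag{5}$$

If $k=1$, then $S=0$ and (5) is all we need. Suppose $k\ge2$.

Lift the ray $u+te$, $t\ge0$, to $Z$ starting at $z$, and stop at its first exit from $\Omega$. By compactness, the exit occurs at a finite time $t_b$ and at a point $z_b\in Z$. Along the lift, $s=\sigma$ is strictly monotone, with $ds=W(e,e)\,dt$.

Before the exit, each level set $\{\sigma=s\}$ is locally a graph $u'+\xi_s(u')e$, and $|\nabla\xi_s|\le4k$ by (4). Its tangent vector above $\tau'$ is $\hat\tau=\tau-\frac{W(\tau,e)}{W(e,e)}e$. We have $S=W(\hat\tau,\hat\tau)$ and $W(\hat\tau,e)=0$, so

$$\frac{dS}{dt}=\nabla^3w(e,\hat\tau,\hat\tau)=-W(e,e)\,\nabla^2\xi_s(\tau',\tau').$$

The second equality follows by differentiating $\sigma(u'+\xi_s(u')e)=s$ twice. Consequently,

$$|S(0)|\le\limsup_{t\uparrow t_b}|S(t)|+\int|\nabla^2\xi_s(u')(\tau',\tau')|\,ds, \tag{6}$$

where $s$ ranges over a subinterval of $[-2\sqrt k,2\sqrt k]$.

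If $W(z_b)=0$, the boundary term vanishes by (4). Otherwise $z_b$ lies on a wall, whose projection is locally a graph $u'+\beta(u')e$ with $|\nabla\beta|\le\Lambda$ at the point in question. Let $w_b$ and $\sigma_b$ be the restrictions of $w$ and $\sigma$ to this graph, as functions of $u'$. With $\tau_b=\tau'+\langle\nabla\beta,\tau'\rangle e$, the chain rule gives

$$W(\tau_b,\tau_b)=\nabla^2w_b(\tau',\tau')-\sigma\nabla^2\beta(\tau',\tau'),\qquad W(\tau_b,e)=\langle\nabla\sigma_b,\tau'\rangle .$$

Moreover, $|\nabla w_b|\le4\sqrt k\Lambda$ and $|\nabla\sigma_b|\le8k\Lambda|W(e,e)|$. Evaluating $S$ at $\tau_b$ yields

$$|S(t_b)|\le|\nabla^2w_b(\tau',\tau')|+2\sqrt k\,|\nabla^2\beta(\tau',\tau')|+8k\Lambda R_{\sigma_b}(u',\tau'). \tag{7}$$

**Costs.** Fix $e$, and replace each term of (5)–(7) by its maximum over all the branches that can occur.

The functions $\xi_s/(4k)$, $\beta/\Lambda$ and $w_b/(4\sqrt k\Lambda)$ have slope at most one at the relevant points. They are branches of systems of type $(k-1,m,4q)$. To obtain these systems, add either $J(\sigma-s)=0$ or the equation of the wall, and project to $e^\perp$. In each case the height is a linear function of $z$. By averaging over $s$, the Hessian terms in (6) and (7) have total cost at most $(2q)^{Cm}\mathsf A(k-1,m,4q)$.

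For the other terms, the coarea formula gives, on each branch,

$$R_\sigma(u,\tau)\,du=\int\Big(\langle\mathbf n,\tau\rangle^2\,\mathcal H^{k-1}\big|_{\{\sigma=s,\ \nabla\sigma\ne0\}}\Big)\,ds .$$

For fixed $s$, the regular level sets of all branches are covered by the graphs of $k$ systems of type $(k-1,m,2q)$, one for each coordinate direction. Only $|s|\le2\sqrt k$ occurs. Thus the maximum of the terms $R_\sigma$ costs at most $4k^{3/2}\mathsf B(k-1,m,4q)$. The same argument on each wall bounds the cost of $R_{\sigma_b}$ by $4k^{3/2}\mathsf B(k-2,m,5q)$.

For every $e$, we have now bounded the cost of $\kappa_\Omega(u,\tau)\mathbf 1\{e\text{ is good for }u\}$ by the right side of the lemma. Average over $e$. By Lemma 10, this average is at least $\kappa_\Omega/2$ almost everywhere. ∎

### A.3 Proof of Lemma 8

For $k=0$, the graph consists of at most $q^m$ points $t_i$, and $\sum_i|t-t_i|$ suffices. Assume $k\ge1$.

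**Reduction to a closed hypersurface.** For a regular value $\epsilon>0$ of $\varrho|_Z$, and for $\eta>0$, put

$$\mathcal M:=\{(z,h):\ F(z)=0,\ h^2=J(z)^2-\epsilon(1+|z|^2)^q\},\qquad \iota(z,h):=(\pi z,\ \ell z+\eta h).$$

The equations of $\mathcal M$ are nonsingular and have total degree at most $3q$. Thus $\mathcal M$ is a compact analytic $k$-manifold without boundary.

The map $\iota$ is an immersion. Where $h\ne0$, $\pi z$ is a local coordinate. Where $h=0$, the kernel of $d(\pi z)$ is spanned by $\partial_h$, which $\iota$ does not annihilate.

It suffices to bound the cost of the measure $\langle\mathbf n,\tau\rangle^2d\mathcal H^kd\tau$ on $\iota(\mathcal M)$, counted with multiplicity, uniformly in $\eta$ and $\epsilon$. We can then restrict to $h>0$, let $\eta\to0$, and let $\epsilon\to0$. From now on, $z$ denotes a point of $\mathcal M$.

**A closed cycle.** Let $\mathcal N=\{(z,p):p\perp d\iota(T_z\mathcal M)\}$ be the normal bundle, of dimension $k+1$. Writing $p=\lambda\mathbf n$ locally, orient it by $d\lambda\wedge\iota^*(\mathbf n\lrcorner\,dx)$, where $dx$ is the volume form of $\mathbb R^{k+1}$. This orientation does not depend on the sign of $\mathbf n$.

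For a proper subset $I$ of the $k+1$ coordinates, consider

$$\Psi_I:\mathcal N\to\mathbb R^{k+1},\qquad \Psi_I(z,p)=(\iota_I(z),\,p_{I^c}).$$

We claim that its critical set is null. Each component of $\mathcal M$ has an open set on which the second fundamental form is definite, near a point whose image is farthest from the origin. The Gauss map is open there, so we can choose a point with $\mathbf n_{I^c}\ne0$, and take $\lambda\ne0$. A vector in the kernel of $d\Psi_I$ satisfies $\langle dp,d\iota\rangle=0$. Definiteness forces $d\iota=0$, and then $\mathbf n_{I^c}\,d\lambda=0$. So $d\Psi_I$ is invertible at this point, and analyticity proves the claim.

Choose smooth functions $\theta,\omega:\mathbb R\to\mathbb R$ as follows, and apply them coordinatewise.

- $\theta(a)=\operatorname{sign}a$ for $|a|\ge1$, and $\theta'>0$ on $(-1,1)$.
- $\omega=0$ on $[-1,1]$, $\omega'>0$ elsewhere, and $\omega$ is proper.

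For $b\in\mathbb R^{k+1}$ with $|b|<1/2$, define

$$\mathcal L:=\{(z,p,a)\in\mathcal N\times\mathbb R^{k+1}:\ p-\theta(a)=b\},\qquad x:=\iota(z)+\omega(a).$$

By the theorems of Sard and Fubini, we can choose $b$ with two properties. First, it is a regular value of $p-\theta(a)$. Second, for each proper $I$ and each $s\in\{\pm1\}^{I^c}$, the set $\{p_{I^c}=s+b_{I^c}\}\subset\mathcal N$ is a regular level set, in which the critical points of $\Psi_I$ are null.

Then $\mathcal L$ is an oriented $(k+1)$-manifold without boundary, and $x:\mathcal L\to\mathbb R^{k+1}$ is proper. Also $|p|\le2\sqrt{k+1}$ on $\mathcal L$.

Let $\Phi(x)$ be the sum of $p$ over the regular preimages of $x$, each taken with the sign of its Jacobian. For a test function $\chi$ and vectors $\tau,\tilde\tau$, apply Stokes' theorem to the form $\chi(x)\langle p,\tilde\tau\rangle(\tau\lrcorner\,dx)$. This gives

$$-\int\partial_\tau\chi\,\langle\Phi,\tilde\tau\rangle\,dx=\int_{\mathcal L}\chi(x)\ d\langle p,\tilde\tau\rangle\wedge(\tau\lrcorner\,dx). \tag{8}$$

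**The pieces of the cycle.** The sets $\{|a_i|=1\}$ are null in $\mathcal L$, because $\partial/\partial a_i$ is tangent to $\mathcal L$ there. Split the rest according to $I=\{i:|a_i|<1\}$ and the signs $s$ of the other coordinates.

Suppose first that $I$ contains all the coordinates. Then $x=\iota(z)$, and the piece is identified with $\{(z,p)\in\mathcal N:|p-b|_\infty<1\}$. Since $\theta'>0$, this identification has constant orientation sign. We orient $\mathcal L$ to make it positive. The form in (8) is then

$$\chi\,\langle\mathbf n,\tau\rangle\langle\mathbf n,\tilde\tau\rangle\ d\lambda\wedge\iota^*(\mathbf n\lrcorner\,dx).$$

Above each $z$, the variable $\lambda$ ranges over an interval of some length $l(z)\ge1$.

Suppose next that $I$ is proper. The piece is a product of half-lines with an open subset of $\{p_{I^c}=s+b_{I^c}\}$. Outside a null set, $\Psi_I$ is nonsingular and $x$ is a local coordinate. The identity $\langle p,d\iota\rangle=0$ then shows that

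$$p_I=\nabla\psi(x_I),\qquad \psi:=-\sum_{i\notin I}(s_i+b_i)\,\iota_i(z).$$

So the form in (8) is $\chi\,\nabla^2\psi(\tau_I,\tilde\tau_I)\,dx$.

For fixed $(I,s)$, these functions $\psi$ are branches of a single system. Indeed, cofactors give a nonvanishing normal vector $\nu(z)$ whose entries are polynomials of degree at most $3q$. Fix $i_0\notin I$, and add to the equations of $\mathcal M$ the $k-|I|$ equations

$$(s_{i_0}+b_{i_0})\,\nu_i=(s_i+b_i)\,\nu_{i_0},\qquad i\notin I\cup\{i_0\}.$$

Use $\iota_I$ as the projection and $\psi$ as the height. The Jacobian of this system is nonzero at the points where $\Psi_I$ is nonsingular. Its type is $(|I|,\,m+1,\,3\cdot2^{k-|I|}q)$. It has at most $(3q)^{m+1}$ branches above any point, and the branches that occur have slope at most $2\sqrt{k+1}$.

**Conclusion.** There are fewer than $3^{k+1}$ pairs $(I,s)$ with $I$ proper, so $|\Phi|\le(2q)^{Cm}$. Equation (8) now reads

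$$\nabla\Phi=\iota_\#\big(l\,\mathbf n\otimes\mathbf n\ \mathcal H^k\big)+\sum_{I,s}\ \sum_{\text{branches}}\pm\nabla^2\psi(x_I)\,dx .$$

The right side is symmetric, so $\Phi=\nabla\phi$ for a Lipschitz function $\phi$.

Let $c_{I,s}$ be a convex function of least Lipschitz constant dominating the curvature of the system with height $\psi/(2\sqrt{k+1})$. Put

$$c(x):=\phi(x)+2\sqrt{k+1}\,(3q)^{m+1}\sum_{I,s}c_{I,s}(x_I).$$

Its distributional Hessian dominates $\iota_\#(\mathbf n\otimes\mathbf n\,\mathcal H^k)$. In particular $c$ is convex, and its Lipschitz constant satisfies the claimed bound. ∎

### A.4 Proofs of Theorem 6 and Corollary 9

*Proof of Theorem 6.* Fix $(k,m,q)$. For $j\le k$, let $a_j$ be the supremum of $1+\mathsf A(j,m',q')$ over

$$m'+j\le m+k,\qquad 12^jq'\le12^kq.$$

Substitute Lemma 8 into Lemma 7. Every resulting curvature term has smaller dimension and satisfies the same two constraints. Since $m'\le2m$,

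$$a_j\le(2\cdot12^kq)^{Cm}\max_{i<j}a_i,\qquad a_0=1.$$

This gives the bound on $\mathsf A$. Lemma 8 then gives the bound on $\mathsf B$. ∎

*Proof of Corollary 9.* Let $F(u,w(u))=0$. By continuity, we may assume that $F$ is square-free and has no nonconstant factor independent of its last variable $t$. The resultant of $F$ and $\partial_tF$ is then nonzero, of degree at most $D^2$. Let $Q$ be its square-free part.

Off $\{Q=0\}$, $w$ is a branch of a system of type $(k,k+1,D)$. It is semialgebraic, so its bounded gradient has locally bounded variation. The singular part of $\nabla^2w$ is supported on $\{Q=0\}$, and by symmetry has the form $\alpha\,\mathbf n\otimes\mathbf n\,\mathcal H^{k-1}$ with $|\alpha|\le2$. Up to an $\mathcal H^{k-1}$-null set, $\{Q=0\}$ is covered by the graphs of $k$ systems of type $(k-1,k,D^2)$.

Theorem 6, together with Lemma 8 when $k=1$, gives a convex $c$ with the stated Lipschitz bound such that $c+w$ is convex. ∎

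## B Convex Control of Algebraic Sets

This section proves Theorem 2. Fix a nonempty finite set $X\subset\Sigma$, and recall that $k=4d+3<n$.

### B.1 A bi-Lipschitz projection

The closure of $\{\lambda(x-x'):\lambda\in\mathbb C,\ x,x'\in V\}$ has dimension at most $2d+1$ and degree at most $D^2$. By the volume bounds, its unit vectors have an $\epsilon$-net of size at most $D^2(3/\epsilon)^{k-1}$. Take $1/\epsilon=\Lambda:=2D^2(24n)^k$.

Let $A$ be a real $k\times n$ standard Gaussian matrix. Every complex unit vector $s$ satisfies $\mathbb P(|As|\le t)\le(2t)^k$. Hence $|As|\ge4n\epsilon$ on the whole net, except with probability at most $D^2(24n)^k\epsilon=1/2$. Also $\|A\|\le2n$ with probability at least $3/4$.

Choose $A$ with both properties. Then $|As|\ge\epsilon\|A\|$ for all unit secants $s$. Rotate coordinates so that $\pi$ is the projection onto the row space of $A$. We obtain

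$$|x-x'|\le\Lambda|\pi x-\pi x'|\qquad\text{for all }x,x'\in V. \tag{9}$$

Fix a coordinate $i>k$. By (9), the image of $V$ under $x\mapsto(\pi x,x_i)$ is closed, so it is algebraic of degree at most $D$. Its real points form a $\Lambda$-Lipschitz graph $Y\subset\mathbb R^k\times\mathbb R$ over a subset of $\mathbb R^k$. Summing the squared moduli of its equations gives $Y=\{Q=0\}$, for a polynomial $Q\ge0$ of degree at most $2D$.

### B.2 Extending one coordinate

Write $z=(v,s)\in\mathbb R^k\times\mathbb R$, take $R>\max_{x\in X}|x|$, and put

$$H(z):=Q(z)+\epsilon(|z|^2-R^2),\qquad Y_\epsilon:=\{H\le0\}.$$

These compact sets decrease to $Y\cap\{|z|\le R\}$ as $\epsilon\downarrow0$.

For almost every $\epsilon>0$, the hypersurface $\{H=0\}$ is nonsingular. Inside the ball this is Sard's theorem for $Q/(R^2-|z|^2)$, and on the sphere we have $\nabla H=2\epsilon z$ at every zero of $H$. For such an $\epsilon$, choose $\lambda\in[\Lambda,2\Lambda]$ so that $\lambda^2$ is a regular value of $|\nabla_vH|^2/(\partial_sH)^2$ on $\{H=0,\ \partial_sH\ne0\}$. Following McShane's extension formula, define

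$$w_\epsilon(u):=\min_{(v,s)\in Y_\epsilon}\big(s+\lambda|u-v|\big).$$

This function is semialgebraic and $2\Lambda$-Lipschitz.

A minimizer $z=(v,s)$ lies on $\{H=0\}$. The open cone $\{(v',s'):s'+\lambda|v'-v|<s\}$ misses $Y_\epsilon$, so $\partial_sH(z)\ne0$. There are two cases.

- If $v=u$, then $H(u,w_\epsilon(u))=0$. The local graph of $\{H=0\}$ touches $w_\epsilon$ from above at $u$.
- If $v\ne u$, the function $s+\lambda|\cdot-v|$ is smooth near $u$ and touches $w_\epsilon$ from above there. The Lagrange condition gives, for some real $\rho$,

$$H(z)=0,\qquad|\nabla_vH|^2=\lambda^2(\partial_sH)^2,\qquad(u,w_\epsilon(u))=z+\rho\,(\nabla_vH,\,-\lambda^2\partial_sH).$$

In the second case these are $k+3$ equations in $2k+3$ variables, and they are nonsingular by the choice of $\lambda$. Each case thus defines a system of type $(k,2k+3,10kD)$. By Sard's theorem, $w_\epsilon(u)$ is the value of a branch of one of these two systems for almost every $u$.

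Two smooth functions have the same first and second derivatives almost everywhere on the set where they agree. We apply Theorem 6 with the heights divided by $2\Lambda$. It gives a convex $c_\epsilon$ such that

$$\nabla^2w_\epsilon\preceq\nabla^2c_\epsilon\ \text{ a.e.},\qquad\operatorname{Lip}(c_\epsilon)\le\Lambda\exp\big(Ck^2(k+\log D)\big).$$

On any line, $w_\epsilon$ is $C^2$ outside finitely many points. At those points its derivative can only jump downward, because it is touched from above by smooth functions. Hence $c_\epsilon-w_\epsilon$ is convex on almost every line, and by continuity it is convex.

Normalize $c_\epsilon(0)=0$ and let $\epsilon\to0$ along a subsequence. We obtain Lipschitz limits $\tilde c_i$ and $w_i$, with $\tilde c_i$ and $\tilde c_i-w_i$ convex. For $x\in X$ we have $w_\epsilon(\pi x)\le x_i$. The minimizers accumulate on $Y$, and $Y$ is a $\Lambda$-Lipschitz graph, so $w_i(\pi x)=x_i$.

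Finally, put $c_i=2\tilde c_i-w_i$. Both $c_i+w_i$ and $c_i-w_i$ are convex.

### B.3 Proof of Theorem 2

Let $c=\sum_{i>k}c_i$ and $w(u)=(u,w_{k+1}(u),\dots,w_n(u))$. Then $w(\pi x)=x$ on $X$. At a point $u$ where all these functions are differentiable, convexity of $c_i\pm w_i$ gives

$$|w(u')-w(u)-\nabla w(u)(u'-u)|\le c(u')-c(u)-\langle\nabla c(u),u'-u\rangle .$$

Let $u\to\pi x$ through such points, and take a subsequential limit $(p_x,G_x)$ of $(\nabla c,\nabla w)$. This proves (2), with $L\le n\Lambda\exp(Ck^2(k+\log D))$. ∎

## C Bounds on the Tangent Cones

### C.1 Slices of a convex set

We write $\gamma$ for the standard Gaussian measure, in any dimension.

**Lemma 11.** *Let $S\subset\mathbb R^n$ be compact and convex with $\gamma(S)>0$, and let $T$ be a subspace of dimension $k<n$. Then*

$$\Delta(S)\le k+2\log\frac{\operatorname{vol}_k(\Pi_TS)}{\gamma(S)}.$$

*Proof.* For $a\in T$, let $S_a=\{y\in T^\perp:a+y\in S\}$. By Fubini's theorem, some $a$ satisfies

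$$e^{-|a|^2/2}\gamma(S_a)\ge\gamma(S)/\operatorname{vol}_k(\Pi_TS).$$

Talagrand's inequality [16] states that $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$ for every probability measure $\nu$. Applied to $\gamma$ conditioned on $S_a$, it gives $\Delta(S_a)\le2\log(1/\gamma(S_a))$ within $T^\perp$. Now use $\Delta(S)\le k+|a|^2+\Delta(S_a)$. ∎

### C.2 Proof of Proposition 3

Let $R=\sqrt{2n}$. The ball $B_R$ has Gaussian measure at least $1/2$. Let $\mathcal F$ be the set of $R$-Lipschitz convex functions vanishing at the origin. It is convex, and compact under locally uniform convergence.

**A fixed distribution.** Let $\mu$ be a probability measure with finite support $X\subset\Sigma$. For any absolutely continuous probability measure, there are heights for which the cells (3) have prescribed positive masses summing to one [2]. We can therefore choose $h$ so that the sets $S_x=K_x(h)\cap B_R$ satisfy

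$$\gamma(S_x)=\mu(x)\gamma(B_R)\ge\mu(x)/2.$$

Define

$$f_\mu(z):=\max_{|y|\le R}\Big(\langle y,z\rangle-\max_{x\in X}\big(\langle y,x\rangle-h_x\big)\Big).$$

Up to an additive constant, $f_\mu\in\mathcal F$. Every $y\in S_x$ attains the maximum at $z=x$, so $S_x\subset\partial f_\mu(x)$.

Take distinct $x,x'\in X$, and let $y\in S_x$ and $y'\in S_{x'}$. Then $\langle y'-y,x'-x\rangle\ge0$. Applying (2) at both $x$ and $x'$ gives

$$\big\langle(G_{x'}^Ty'+Rp_{x'})-(G_x^Ty+Rp_x),\ \pi(x'-x)\big\rangle\ge0 .$$

Also $\pi x\ne\pi x'$ by (2). So the sets $G_x^TS_x+Rp_x\subset\mathbb R^k$ are pairwise separated by hyperplanes. They all lie in the ball of radius $2RL$.

Let $T_x$ be the range of $G_x$, and put $v_x=\operatorname{vol}_k(\Pi_{T_x}S_x)$. Since $G_x^TG_x\succeq I$,

$$\sum_xv_x\le\sum_x\operatorname{vol}_k(G_x^TS_x)\le(4RL)^k .$$

Lemma 11 and Jensen's inequality now give

$$\sum_x\mu(x)\Delta(\partial f_\mu(x))\le k+2\log\Big(2\sum_xv_x\Big)\le k+2+2k\log(4RL)=:b. \tag{10}$$

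**All points.** For fixed $x$, the map $f\mapsto\Delta(\partial f(x))$ is convex on $\mathcal F$, because subdifferentials add. It is lower semicontinuous by Fatou's lemma, because limits of subgradients are subgradients of the limit.

By the minimax theorem and (10), each finite $X\subset\Sigma$ admits an $f\in\mathcal F$ with $\max_{x\in X}\Delta(\partial f(x))\le b$. These conditions define closed subsets of the compact set $\mathcal F$ with the finite intersection property. Hence one $f$ works on all of $\Sigma$.

**Homogeneity.** Suppose $\Sigma$ is closed under real scaling. The function $z\mapsto f(tz)/t$ has subdifferential $\partial f(tx)$ at $x$, so it obeys the same bound. As $t\to\infty$, these functions increase to a sublinear function $f_\infty\in\mathcal F$. By lower semicontinuity and convexity, the seminorm $\frac12(f_\infty(z)+f_\infty(-z))$ also obeys the bound. ∎

### C.3 Proof of Theorem 1

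Let $E$ be the real span of $\Sigma$. Summing over the components of $V$ gives $\dim E\le(d+1)D$. Intersecting $V$ with the complexification of $E$ increases neither its dimension nor its degree.

If $\dim E\le4d+3$, take $f_0=0$ on $E$. Otherwise, obtain $f_0$ by applying Theorem 2 and Proposition 3 inside $E$. In both cases, $\Delta(\partial f_0(x))\le Cd^3(d+\log D)$ on $\Sigma$, with $\Delta$ computed in $E$. Define

$$f(z):=f_0(\Pi_Ez)+|\Pi_Ez|+\sqrt n\,|\Pi_{E^\perp}z| .$$

The Gaussian Poincaré inequality gives $\mathbb E(|\Pi_{E^\perp}g|-\sqrt n)_+^2\le1$. Hence $\Delta(\partial f(x))\le2\Delta(\partial f_0(x))+3$ for $x\in E$. If $f_0$ is a seminorm, then $f$ is a norm. ∎

### C.4 Proof of Proposition 5

(a) Let $x$ maximize $f$ over the unit vectors of $\Sigma$, and suppose it lies in the subspace $S_1$. Choose a unit vector $e_t$ in each of the other subspaces. The cone $T_f(x)$ contains $S_1\cap x^\perp$ and all the vectors $\pm e_t-x$, which are orthogonal to that subspace. For independent standard normal variables $g_t$, it follows that

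$$\delta(T_f(x))\ge d-1+\tfrac12\,\mathbb E\Big(\max_{2\le t\le D}|g_t|-g_1\Big)_+^2\ge\frac{d+\log D}{C}.$$

(b) Every unit secant has $\ell_1$ norm at most $4/3$. The Gaussian width is therefore at most $\frac43\mathbb E\|g\|_\infty$. The set $\Sigma$ is the vertex set of a box. At a vertex maximizing $f$, the cone $T_f(x)$ contains an orthant, whose statistical dimension is $n/2$. ∎
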